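# Identifiability of Deep Linear Networks via Weight Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned linear network computes a product of sparse matrices. Uniqueness of such a factorization is known in special cases, such as butterfly supports given in advance. We determine when it holds for randomly pruned networks of width $n$, at all depths up to $n$. Let the layers have densities $\rho_1,\dots,\rho_L\ge C\log n/n$. If $\sum_t\rho_t\le1-\varepsilon$, then with high probability a generic network is the *unique sparsest factorization* of its product. The product thus determines the depth, the supports and the weights, up to permuting and rescaling hidden units. If $\sum_t\rho_t\ge 1+\varepsilon$, the products fill an open set and uniqueness fails even when the supports are known. Below the threshold, a single Jacobian also determines the wiring of a pruned nonlinear network.

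## 1 Introduction

Products of sparse matrices describe fast linear transforms, learned substitutes for dense layers (Le Magoarou and Gribonval, 2016; Dao et al., 2019) and the Jacobians of pruned neural networks. In each case one would like to interpret the factors as a circuit.

Such an interpretation requires *identifiability*: no other circuit that is at least as sparse should compute the same map. Dense networks never have this property, since any change of basis in a hidden layer preserves the product. Sparsity rules out most changes of basis. With depth, however, the product becomes dense and weights in distant layers can compensate for one another. Counting parameters shows that identifiability must fail once there are substantially more than $n^2$ weights. To our knowledge, it has remained open whether deep networks are identifiable anywhere near this limit, even with known supports.

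The closest results are the following. Neyshabur and Panigrahy (2013) give an algorithm that recovers random sparse factors for depths up to $\tilde O(n^{1/6})$. Malgouyres and Landsberg (2019) characterize identifiability of structured deep factorizations through a tensor lifting, and apply this to convolutional architectures. Zheng et al. (2021) give conditions for two layers, and Zheng et al. (2023) prove uniqueness for the $\log_2 n$ butterfly factors with prescribed supports.

**Contributions:** We show that the parameter count is the sharp threshold for randomly pruned networks (Thm. 7). With $d\ge C\log n$ weights per unit, identifiability holds up to depth $(1-\varepsilon)n/d$ and fails from depth $(1+\varepsilon)n/d$. The competing network may have any supports and any depth. The result rests on a criterion for arbitrary masks that reduces global uniqueness to linear algebra (Thm. 6). We also treat wider competitors and nonlinear activations (Cor. 8 & 9).

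Dictionary learning studies a dense factor times one sparse factor (Cohen and Gillis, 2019; Garfinkle and Hillar, 2019; Sun and Huang, 2025). It cannot be applied layer by layer here, because a square layer supplies only as many samples as there are atoms. Our proofs adapt several known ideas:

- tangent spaces as certificates of uniqueness (Chiantini and Ottaviani, 2012);
- recovery of an unknown graph from an equality of varieties (Gortler et al., 2019);
- vertex additions in rigidity theory (Tay and Whiteley, 1985);
- the argument that a change of basis respecting several supports must vanish outside their intersection (Lachapelle and Lacoste-Julien, 2022).

Jacobian ranks of long matrix products were studied by Ye and Lim (2016) for Toeplitz factors and by Haferkamp et al. (2022) for quantum circuits.

## 2 Background

### 2.1 A pruned linear network

A *network* is a tuple $\theta=(W_1,\dots,W_L)$ of real $n\times n$ matrices, with $n\ge2$. It computes
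$$\Phi(\theta):=W_L\cdots W_1 .$$
A *mask* is a tuple $S=(S_1,\dots,S_L)$ of subsets of $[n]\times[n]$, and $|S|:=\sum_t|S_t|$. Let $\Theta_S$ be the vector space of networks in which each $W_t$ vanishes outside $S_t$. "Almost every" refers to Lebesgue measure on $\Theta_S$.

A *random mask* includes each position of layer $t$ independently with probability $\rho_t$. We write $\rho:=\min_t\rho_t$ and $d:=\rho n$.

### 2.2 Network equivalence and identifiability

A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix.

**Definition 1 (Equivalence).** Two networks are **equivalent** if they are related by a sequence of the following moves:

1. replacing $(W_t,W_{t+1})$ by $(QW_t,W_{t+1}Q^{-1})$ with $Q$ monomial;
2. inserting or deleting an identity layer.

List the partial products $W_t\cdots W_1$, $t\ge0$, modulo monomial left factors, and erase consecutive repetitions. Both moves preserve this list. Hence equivalent networks whose layers are invertible and not monomial have the same depth and satisfy
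$$W'_t=Q_tW_tQ_{t-1}^{-1},\qquad Q_t\text{ monomial},\quad Q_0=Q_L=I. \tag{1}$$

We measure sparsity by the *cost*
$$c(\theta):=\sum_{t}\big(\|W_t\|_0-n\big).$$
It is invariant under equivalence, and an invertible layer costs nothing exactly when it is monomial. At equal depth, comparing costs means comparing numbers of nonzero weights.

**Definition 2 (Identifiability).** A network $\theta$ is **identifiable** if $\Phi(\theta)$ is invertible and every network $\theta'$, of any depth, with $\Phi(\theta')=\Phi(\theta)$ and $c(\theta')\le c(\theta)$ is equivalent to $\theta$.

### 2.3 Flexes and tangent spaces

Put $A_t:=W_L\cdots W_{t+1}$ and $B_t:=W_{t-1}\cdots W_1$, with empty products equal to $I$. Then
$$d\Phi_\theta(\Delta)=\sum_{t=1}^L A_t\Delta_tB_t .$$
A *flex* of $\theta$ is a tuple $\Delta$ with $d\Phi_\theta(\Delta)=0$. The *rescalings* are the flexes
$$\Delta_t=\Lambda_tW_t-W_t\Lambda_{t-1},\qquad \Lambda_t\text{ diagonal},\quad\Lambda_0=\Lambda_L=0. \tag{2}$$
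If every hidden unit has a nonzero incoming weight, then $\Delta$ determines $\Lambda_1,\Lambda_2,\dots$ in turn. In that case the generic rank of $d\Phi$ on $\Theta_S$ is at most $|S|$ minus the number of hidden units.

The following standard fact is proved in App. A.1.

**Lemma 3 (Shared tangent spaces).** Let $\Phi$ and $\Psi$ be polynomial maps into $\mathbb R^N$ whose differentials have generic ranks $r$ and $r'\le r$. For almost every $\theta$, if $\Psi(\theta')=\Phi(\theta)$, then $r'=r$ and $\operatorname{im}d\Psi_{\theta'}\subset\operatorname{im}d\Phi_\theta$.

## 3 Identifiability via Weight Sparsity

### 3.1 Spread layers and rigid masks

Our criterion has one condition on individual layers and one on their interaction.

**Definition 4 (Spread layer).** Let $T\subset[n]\times[n]$, and let $\delta$ be the least number of its positions in a row or column. We call $T$ **spread** if

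- (a) $T$ meets every nonempty rectangle $I\times J$ with $|I|+|J|\ge n$, and
- (b) every rectangle $I\times J\subset T$ with $|I|,|J|\ge2$ has $|I|+|J|\le\delta$.

Condition (a) is known as full indecomposability. It implies that $T$ strictly contains the support of a permutation matrix.

**Definition 5 (Rigid mask).** Let $S^{\ell,j}$ be the mask $S$ with all of column $j$ added to layer $\ell$. We call $S$ **rigid** if, for all $\ell,j$ and almost every $\theta\in\Theta_S$, every flex of $\theta$ supported on $S^{\ell,j}$ is a rescaling.

**Theorem 6 (A criterion for identifiability).** Suppose that

1. **[Spread layers]** every $S_t$ is spread;
2. **[Rigidity]** $S$ is rigid.

Then almost every $\theta\in\Theta_S$ is identifiable.

The **first assumption** prevents a layer from splitting into two cheaper layers. The **second assumption** excludes continuous symmetries other than rescaling. Its extra column lets us read the supports of the first layer from a tangent space. Neither assumption refers to the competing network. The proof is in App. A.2.

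### 3.2 The threshold for random masks

Our main result is proved in App. A.3–A.5.

**Theorem 7 (Sharp threshold at every depth).** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$ and $L\le n$, and let $S$ be a random mask with $d\ge C\log n$. With probability at least $1-C/d$:

1. **[Below the threshold]** If $\sum_t\rho_t\le1-\varepsilon$, then $S$ satisfies both assumptions of Thm. 6. Hence almost every $\theta\in\Theta_S$ is identifiable.
2. **[Above the threshold]** If $\sum_t\rho_t\ge1+\varepsilon$, then $d\Phi_\theta$ maps $\Theta_S$ onto $\mathbb R^{n\times n}$ for almost every $\theta\in\Theta_S$. Moreover, almost every $\theta$ shares its product with a continuum of inequivalent networks in $\Theta_S$.

In the second case the products contain an open set of real matrices and, with complex weights, almost every complex matrix.

The condition on $d$ is optimal up to the constant. For $d\le\frac12\log n$, the sparsest layer has a zero row with high probability.

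#### 3.2.1 Examples and interpretation

Suppose that hidden unit $j$ receives every input that unit $i$ receives, and that $i$ feeds every unit that $j$ feeds. Then $Q=I+se_je_i^\top$ preserves both adjacent masks, and the network is not identifiable. Such changes of basis belong to the groups of consistent matrices described by Lachapelle and Lacoste-Julien (2022).

Now take $\rho_t=d/n$ with $C\log n\le d\le n/2$. With high probability there are no such nested pairs at any depth $L\le n$. Yet identifiability is lost near $L=n/d$, through symmetries that depend on the weights. Thm. 7 says that these symmetries do not appear appreciably before the parameter count forces them.

### 3.3 Wider competitors and nonlinear networks

Both corollaries are proved in App. A.6. They assume that $S$ satisfies the assumptions of Thm. 6.

**Corollary 8 (Arbitrary widths).** For almost every $\theta\in\Theta_S$, consider a factorization of $\Phi(\theta)$ into $L$ matrices, with arbitrary hidden widths and at most $|S|$ nonzero weights. After repeatedly deleting hidden units with no incoming weight, it has the form (1).

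**Corollary 9 (One Jacobian determines the wiring).** Let $\varphi$ be continuous, with a nonzero derivative almost everywhere. Fix an input $x$ and define
$$z_1=W_1x+u_1,\qquad z_t=W_t\,\varphi(z_{t-1})+u_t .$$
For almost every $\theta\in\Theta_S$ and biases $u$, the Jacobian $\partial z_L/\partial x$ has a unique factorization of least cost, up to equivalence. This factorization has depth $L$ and mask $S$.

The second corollary covers tanh and leaky ReLU, but not ReLU.

## 4 Conclusion

A randomly pruned linear network is the unique sparsest factorization of its product until it has about $n^2$ weights. Just beyond that point, its architecture represents an open set of matrices. These results concern exact products and generic weights. They do not provide an efficient recovery algorithm or bounds under noise. Masks of bounded degree also remain open.

## A Theory

Besides Chernoff and Bernstein bounds, we use two classical results.

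- The rank of a generic matrix with a given support equals the least number of rows and columns covering that support (König's theorem; Edmonds, 1967).
- Bounded increasing functions of independent real random variables are nonnegatively correlated (Harris, 1960).

### A.1 Proof of Lemma 3

Let $V$ and $V'$ be the Zariski closures of the images of the complexified maps. They are irreducible, of dimensions $r$ and $r'$.

If $V\not\subset V'$, then $\Phi(\theta)\notin V'$ for almost every $\theta$, and there is nothing to prove.

Otherwise $V=V'$ and $r=r'$. For almost every $\theta$, the point $\Phi(\theta)$ is smooth on $V$ and $d\Phi_\theta$ has rank $r$. The image of $d\Phi_\theta$ is then the Zariski tangent space of $V$. This space contains the image of $d\Psi_{\theta'}$, because $\Psi$ maps into $V$. ∎

### A.2 Proof of Theorem 6

We will show that the competitor's first layer divides the true first layer without cancellation outside the mask. The next lemma says that such a division is trivial. It is a relative of primality for nonnegative matrices (Richman and Schneider, 1974).

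**Lemma 10 (Spread layers do not split).** Let $T$ be spread. For almost every $X$ supported on $T$, the following holds. If $X=QX'$ with $n\times n$ factors, and each matrix $Q_{\cdot,q}X'_{q,\cdot}$ is supported on $T$, then $Q$ or $X'$ is monomial.

*Proof.* Almost every $X$ is invertible. So the $n$ pieces $Q_{\cdot,q}X'_{q,\cdot}$ are nonzero, and their supports are rectangles in $T$. Let

- $I$ be the set of rows containing a piece of height one;
- $J$ be the set of columns containing a piece of width one and height at least two;
- $h$ be the number of remaining pieces, which we call *thick*.

Then $|I|+|J|+h\le n$.

**Step 1: $I$ or $J$ is empty.** Deleting rows $I$ and columns $J$ from $X$ leaves a matrix of rank at most $h$. Its support is therefore covered by at most $h$ rows and columns. Thus $T$ is covered by $a\ge|I|$ rows and $b\ge|J|$ columns with $a+b\le n$. The uncovered $(n-a)\times(n-b)$ rectangle misses $T$. By Def. 4(a), either $a=n$ or $b=n$. Hence $b=0$ or $a=0$.

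**Step 2: no piece is thick.** Suppose $J=\emptyset$ and $h\ge1$. At least $h$ rows lie outside $I$, and they contain at least $h\delta$ free entries. On these rows, $X$ is the sum of the thick pieces.

Rank-one matrices on an $a\times b$ rectangle form a set of dimension $a+b-1$. By Def. 4(b), sums of $h$ thick pieces have dimension at most $h(\delta-1)$. There are finitely many choices of rectangles, so this case confines $X$ to a null set. The case $I=\emptyset$ is symmetric.

Thus all pieces have height one, or all have width one. Since $Q$ and $X'$ are invertible, one of them is monomial. ∎

*Proof of Theorem 6.* Write $\theta^{(\ell)}:=(W_\ell,\dots,W_L)$ and $c_\ell:=\sum_{t\ge\ell}(|S_t|-n)$. We first fix a generic $\theta$, then compare first layers, and finally remove them.

**Step 1: choice of $\theta$.** For almost every $\theta$, each $W_t$ is invertible and has support exactly $S_t$. A flex of $\theta^{(\ell)}$ supported on $S$, padded with zeros, is a flex of $\theta$. By rigidity it is a rescaling, and (2) gives $\Lambda_1=\dots=\Lambda_{\ell-1}=0$. So the product map of layers $\ell,\dots,L$ has generic rank
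$$\sum_{t\ge\ell}|S_t|-(L-\ell)n=c_\ell+n .$$

Consider the mask of any network with invertible layers and cost $c'\le c_\ell$. By Sec. 2.3, its product map has generic rank at most $c'+n$. There are countably many such masks. Hence almost every $\theta$ satisfies all of the following:

- the conclusion of Lemma 3, for every $\theta^{(\ell)}$ and every such mask;
- the conclusion of Lemma 10, for every $W_t$;
- the property in Def. 5.

Fix such a $\theta$. We show by downward induction that every $\theta^{(\ell)}$ is identifiable. For the empty network $\theta^{(L+1)}$, a competitor consists of monomial layers with product $I$, so the claim holds.

**Step 2: comparing first layers.** Let $\ell\le L$, and let $\theta'$ have the same product as $\theta^{(\ell)}$ and cost at most $c_\ell$. Lemma 3 gives $c(\theta')=c_\ell>0$. After absorbing monomial layers, we may assume that the first layer $X'$ of $\theta'$ is not monomial. Let $A'$ be the product of its other layers and put $Q:=A_\ell^{-1}A'$. Then $W_\ell=QX'$.

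Suppose $X'_{q,j}\neq0$. Varying this weight moves the product in the direction
$$A'e_qe_j^\top=A_\ell\,(Qe_qe_j^\top).$$
By Lemma 3, this equals $d\Phi_{\theta^{(\ell)}}(\Delta)$ for some $\Delta$ supported on $S$. Subtract $Qe_qe_j^\top$ from $\Delta_\ell$ and pad with zeros. The result is a flex of $\theta$ supported on $S^{\ell,j}$. It is a rescaling, so it is supported on $S$. Therefore $Qe_qe_j^\top$ is supported on $S_\ell$.

**Step 3: removing the first layer.** By Step 2, Lemma 10 applies to $W_\ell=QX'$. Since $X'$ is not monomial, $Q$ is. So $\theta'$ is equivalent to $W_\ell$ followed by the network $(Q^{-1},W_2',W_3',\dots)$. The latter has product $A_\ell$ and cost $c_{\ell+1}$. By induction it is equivalent to $\theta^{(\ell+1)}$. ∎

### A.3 Growing a network one channel at a time

To prove rigidity, we build the network by increasing its width. While it is narrow, each step may create a few flexes. Once it is wide, new steps create none and gradually remove the old ones.

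In this section every $S_t$ contains the diagonal. *Channel* $i$ consists of the units with index $i$ in all layers. We give the diagonal weight $1$, and give the other positions of $S$ algebraically independent weights fixed in advance. At these *reference weights*, every matrix of integer polynomials in the weights has its largest possible rank. We may therefore bound ranks from below by substituting other weights.

Call a flex *reduced* if $\Delta_t$ has zero diagonal for all $t<L$. When the diagonal weights are nonzero, (2) shows that every flex is uniquely a rescaling plus a reduced flex.

Fix a mask $F\supset S$. For $G\subset[n]$, consider the subnetwork formed by the $G\times G$ submatrices. Let $K$ be its space of reduced flexes supported on $F$, and put $\nu(G,F):=\dim K$. Injectivity at one point of $\Theta_S$ implies injectivity at almost every point. Hence
$$\nu([n],S^{\ell,j})=0\ \text{ for all }\ell,j\quad\Longrightarrow\quad S\text{ is rigid}. \tag{3}$$

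From here on, $A_t$ and $B_t$ refer to the subnetwork on $G$. For $y=(t,i)\in[L]\times G$, define
$$a_y:=A_te_i,\qquad b_y:=e_i^\top B_t,\qquad D_y:=\{\dot A_te_i:\Delta\in K\},$$
where $\dot A_t$ is the derivative of $A_t$ in the direction $\Delta$. For $R\subset[L]\times G$, put
$$\langle R\rangle:=\operatorname{span}\{a_y:y\in R\},\qquad \operatorname{def}_a(R):=|R|-\dim\langle R\rangle .$$
Define $\operatorname{def}_b$ in the same way from the $b_y$. We write $\dim(D\bmod E)$ for $\dim((D+E)/E)$.

For a channel $v\notin G$, let
$$\mathrm{Out}:=\{(t,i)\in[L]\times G:(i,v)\in F_t\},\qquad \mathrm{In}:=\{(t,i)\in[L]\times G:(v,i)\in F_t\}.$$

**Lemma 11 (Adding a channel).** We have
$$\nu(G\cup\{v\},F)\le\nu(G,F)+\operatorname{def}_b(\mathrm{In})+\operatorname{def}_a(\mathrm{Out})-g$$
for $g=0$. The same holds for $g=\dim(D_y\bmod\langle\mathrm{Out}\rangle)$, where $y=(t,i)$ is any pair with $(i,v)\in S_t$.

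*Proof.* Substitute block triangular weights, and write a reduced flex in matching blocks:
$$\begin{pmatrix}W_t&x_t\\0&1\end{pmatrix},\qquad\begin{pmatrix}\Delta_t&\xi_t\\ \eta_t&\lambda_t\end{pmatrix}.$$
Here $x$ is either zero or the indicator of $y$.

The lower left block of the flex equation is $\sum_t\eta_tB_t=0$. So the flexes with $\eta=0$ have codimension at most $\operatorname{def}_b(\mathrm{In})$.

Assume $\eta=0$. The lower right block gives $\lambda=0$, and the upper left block gives $\Delta\in K$. The upper right block of the product is $\sum_tA_tx_t$, so the last equation is
$$\sum_t\dot A_tx_t+\sum_tA_t\xi_t=0 .$$
It is solvable in $\xi$ for a subspace of $K$ of codimension $g$. For each such $\Delta$, the solutions have dimension $\operatorname{def}_a(\mathrm{Out})$. ∎

**Lemma 12 (Flexes move hidden units).** $\sum_y\dim(D_y\bmod\mathbb Ra_y)\ge\nu(G,F)$.

*Proof.* Let $\Delta\in K$ satisfy $\dot A_te_i\in\mathbb RA_te_i$ for all $(t,i)$. It suffices to show that $\Delta=0$. We have $\dot A_t=-A_t\Lambda_t$ with $\Lambda_t$ diagonal and $\Lambda_0=\Lambda_L=0$. Differentiating $A_{t-1}=A_tW_t$ and cancelling the invertible matrix $A_t$ gives (2). A reduced rescaling is zero. ∎

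We next bound deficiencies combinatorially. Let $|G|=k$ and $R\subset[L]\times G$. A channel is *empty* if it carries no element of $R$. An element $(t,i)\in R$ is *surplus* if $(t',i)\in R$ for some $t'>t$. For the least such $t'$, its *window* is $(t,t']$. Note that
$$\#\text{empty}-\#\text{surplus}=k-|R|. \tag{4}$$
A *routing* assigns distinct empty channels to some of the surplus elements. It may assign $j$ to $(t,i)$ only if $(j,i)\in S_s$ for some $s$ in the window of $(t,i)$.

**Lemma 13 (Routing).** For any routing, $\dim\langle R\rangle$ is at least the number of nonempty channels plus the number of routed elements.

*Proof.* For each routed element, give weight $1$ to one position that permits its assignment. Give weight $0$ to all other off-diagonal positions. The chosen positions lead from nonempty channels to empty ones, so no path uses two of them.

The last element of a nonempty channel $i$ then has $a_y=e_i$. If $(t,i)$ has window $(t,t']$ and is routed to $j$, then $a_{(t,i)}-a_{(t',i)}=e_j$. These unit vectors are distinct and lie in $\langle R\rangle$. ∎

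### A.4 Proof of Theorem 7, part 1

Assume $\sum_t\rho_t\le1-\varepsilon$. Constants $C_1,C_2,\dots$ depend only on $\varepsilon$, and the constant $C$ of the theorem is taken large.

#### A.4.1 The layers are spread

For a given layer, Def. 4(a) fails with probability at most $2\sum_{h\ge1}(n^2e^{-d/2})^h$.

By Chernoff bounds, the following hold except with probability $n^{-4}$:

- every row and column has at least $(1-\varepsilon/4)\rho_tn$ positions;
- any two rows, or any two columns, share at most $(1-\varepsilon/2)\rho_tn$ positions.

For $h=\lceil3\varepsilon^{-1}\log n\rceil$, the layer contains an $h\times h$ rectangle with probability at most $n^{2h}e^{-\varepsilon h^2}\le n^{-h}$.

Outside these events, a rectangle in $S_t$ with both sides at least two satisfies
$$|I|+|J|\le(1-\varepsilon/2)\rho_tn+h\le\delta .$$
So all layers are spread except with probability $n^{-2}$.

#### A.4.2 Reduction to masks containing the diagonal

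Write $S_t=S_t'\cup S_t''$ with independent random parts. Here $S_t''$ has density $\rho_t/2$, and $S'_t$ has the density $\rho_t'\ge\rho_t/2$ that gives the union density $\rho_t$. By the first estimate above, every $S'_t$ contains a permutation, except with probability $n^{-2}$.

Condition on the lexicographically first permutation in each $S'_t$, and relabel units so that it becomes the diagonal. Relabelling does not affect rigidity.

Consider an off-diagonal position of layer $t$, and condition also on all other positions of $S'$ and $S''$. It belongs to $S'_t$ with probability $0$ if adding it would create an earlier permutation, and with probability $\rho_t'$ otherwise. So, given any information about the other positions, it belongs to $S_t$ with probability between $\rho_t/2$ and $\rho_t$.

Fix any order of the channels, and reveal the off-diagonal positions as the channels are added. For each position $e$, draw an independent uniform variable $U_e\in[0,1]$. Include $e$ when $U_e$ is at most its conditional probability given the earlier positions. This generates $S$ with the correct law. The mask on an initial set $G$ of channels depends only on the variables inside $G$, and
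$$U_e\le\rho_t/2\ \Longrightarrow\ e\in S_t\ \Longrightarrow\ U_e\le\rho_t. \tag{5}$$

Let $v$ be the channel after $G$, and let $k=|G|$. For $z=(t,i)$, let $U_z$ be the variable of position $(i,v)$ in layer $t$. Put $\sigma_t:=(1+\varepsilon/2)\rho_t$, so that $\sum_t\sigma_t\le1-\varepsilon/2$. Define
$$R_0:=\{z:U_z\le\rho/2\},\qquad R_1:=\{z:U_z\le\rho_t\},\qquad R_2:=\{z:U_z\le\sigma_t\}.$$
These sets are independent of the subnetwork on $G$. In all uses below, $F$ and $S$ agree in column $v$, so
$$R_0\subset\mathrm{Out}\subset R_1\subset R_2 .$$

#### A.4.3 Creation and removal of flexes

**Lemma 14 (Few flexes are created).** We have
$$\mathbb E\operatorname{def}_a(R_2)\le\beta_k:=\frac{24}{\varepsilon}e^{-\varepsilon\rho k/16}+2k\,e^{-\varepsilon^2k/64}.$$
The same bound holds for $\operatorname{def}_b$ of the set defined like $R_2$ from the positions $(v,i)$.

*Proof.* The event $|R_2|>(1-\varepsilon/4)k$ has probability at most $e^{-\varepsilon^2k/32}$. Since $\mathbb E|R_2|^2\le2k^2$, Cauchy–Schwarz bounds its contribution by the second term.

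Now condition on a value of $R_2$ outside this event, and route its surplus elements greedily. By (4), at least $\varepsilon k/4$ empty channels are always available. Different surplus elements inspect disjoint sets of positions. By (5), an element with window $(t,t']$ remains unrouted with probability at most $e^{-\kappa P(t,t')}$, where
$$\kappa:=\varepsilon k/8,\qquad P(t,t'):=\sum_{t<s\le t'}\rho_s\ge\rho .$$
Comparison with an integral gives
$$\sum_{t'>t}\rho_{t'}e^{-\kappa P(t,t')}\le e^{-\kappa\rho/2}\int_0^\infty e^{-\kappa u/2}\,du=\frac2\kappa e^{-\kappa\rho/2}.$$
By Lemma 13, the deficiency is at most the number of unrouted surplus elements. Their expected number is at most
$$k\sum_{t<t'}\sigma_t\sigma_{t'}e^{-\kappa P(t,t')}\le k\cdot\frac32\cdot\frac2\kappa\,e^{-\kappa\rho/2},$$
which is the first term. The statement for $\operatorname{def}_b$ follows by transposing the layers and reversing their order. ∎

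The sets in Lemma 14 contain any fixed element $y$ with probability at least $\rho$, independently of everything else. For either set $R$, also conditionally on the variables inside $G$, this gives
$$\mathbb P\big(\operatorname{def}(R\cup\{y\})>0\big)\le\rho^{-1}\,\mathbb P\big(\operatorname{def}(R)>0\big). \tag{6}$$

**Lemma 15 (Old flexes are removed).** Condition on the variables inside $G$. Let $p$ be the conditional probability that $\operatorname{def}_a(R_2)>0$, and assume $p\le\rho/2$. Put $\nu:=\nu(G,F)$ and
$$g:=\max_{y\in\mathrm{Out}}\dim(D_y\bmod\langle\mathrm{Out}\rangle),$$
with $g=0$ if $\mathrm{Out}$ is empty. Then $0\le g\le\nu$ and
$$\mathbb E\big[e^{\rho(\nu-g)}-1\big]\le\Big(1-\frac{\varepsilon\rho}{96}\Big)\big(e^{\rho\nu}-1\big).$$

*Proof.* Each $D_y$ is a linear image of $K$, so $g\le\nu$. Let $m:=\lfloor1/\rho\rfloor$, so that $1/2\le\rho m\le1$. For each $y$, choose a subspace $E_y\subset D_y$ with $E_y\cap\mathbb Ra_y=0$ and dimension
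$$r_y:=\min\{m,\dim(D_y\bmod\mathbb Ra_y)\}.$$
Put $h_y:=\dim(E_y\bmod\langle R_1\cup\{y\}\rangle)$. If $y\in\mathrm{Out}$, then $h_y\le\min\{g,m\}$.

**Step 1: one unit.** By (6), the vectors indexed by $R_2\cup\{y\}$ are independent with probability at least $1/2$. Condition on such a value of $R_2$, and extend these vectors to a basis. Choose $r_y$ coordinates in this basis, other than that of $a_y$, onto which $E_y$ projects isomorphically.

Each element of $R_2$ is absent from $R_1$ with probability $\varepsilon/(2+\varepsilon)\ge\varepsilon/3$. The chosen coordinates that do not belong to $R_1$ vanish on $\langle R_1\cup\{y\}\rangle$, so their number is at most $h_y$. Therefore
$$\mathbb Eh_y\ge\varepsilon r_y/6 .$$

**Step 2: many units.** By Lemma 12, some set $Y$ of at most $m$ elements satisfies $\sum_{y\in Y}r_y\ge\min\{\nu,m\}$. The events $R_0\cap Y=\{y\}$, for $y\in Y$, are disjoint.

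The variable $h_y$ does not depend on $U_y$ and is increasing in every other $U_z$. The event that $R_0$ misses $Y\setminus\{y\}$ is also increasing, and has probability at least $1-m\rho/2\ge1/2$. Harris's inequality yields
$$\mathbb E\min\{g,m\}\ge\sum_{y\in Y}\frac\rho2\cdot\frac12\cdot\frac{\varepsilon r_y}6\ge\frac{\varepsilon}{48}\min\{\rho\nu,1\}.$$

**Step 3: the exponential bound.** Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb Ee^{\rho(\nu-g)}\le e^{\rho\nu}\Big(1-\frac{\varepsilon\rho}{96}\min\{\rho\nu,1\}\Big).$$
The claim follows from $e^u\min\{u,1\}\ge e^u-1$ for $u\ge0$. ∎

#### A.4.4 The mask is rigid

Let $k_0:=\lceil\varepsilon n/1000\rceil$. We have $\sum_k\beta_k\le C_1/\rho$. Since $d\ge C\log n$, we also have $\beta_k\le n^{-8}$ for $k_0\le k\le n$.

**Step 1: the narrow subnetwork.** A single channel has no nonzero reduced flex. Lemmas 11 & 14 give $\mathbb E\,\nu([k_0],S)\le2C_1/\rho$. By Markov's inequality, the event
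$$\mathcal E:=\{\nu([k_0],S)\le k_0\}$$
has probability at least $1-C_2/d$. This one event will serve for all pairs $(\ell,j)$.

**Step 2: the extra column.** Fix $(\ell,j)$ and let $F:=S^{\ell,j}$. Order the channels with $[k_0]$ first, then $j$ if it has not appeared, and then the rest. Let $G_1:=[k_0]\cup\{j\}$ and $k_1:=|G_1|$.

By Lemmas 11 & 14, $\nu(G_1,S)\le\nu([k_0],S)$ except with probability $2n^{-8}$. Passing from $S$ to $F$ adds at most $k_1$ positions inside $G_1$. So on $\mathcal E$, up to this exception,
$$\nu(G_1,F)\le2k_0+1\le\varepsilon n/400 . \tag{7}$$

**Step 3: the remaining channels.** For $k\ge k_1$, let $\nu_k$ be $\nu(G,F)$ for the first $k$ channels. Call the next addition *bad* if $p>\rho/2$ in Lemma 15, or if either deficiency in Lemma 11 is positive.

The extra column leaves $\mathrm{Out}$ unchanged and adds at most the element $(\ell,j)$ to $\mathrm{In}$. By Lemma 14, Markov's inequality and (6), an addition is bad with probability at most $4\beta_k/\rho\le n^{-6}$.

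Let $Z_k:=e^{\rho\nu_k}-1$ if (7) holds and no addition since $G_1$ has been bad. Otherwise let $Z_k:=0$. Lemmas 11 & 15 give
$$\mathbb EZ_{k+1}\le(1-\varepsilon\rho/96)\,\mathbb EZ_k .$$
Since $n-k_1\ge n/2$,
$$\mathbb EZ_n\le\exp\Big(\frac{\varepsilon d}{400}-\frac{\varepsilon d}{192}\Big)\le e^{-\varepsilon d/400}.$$
A nonzero value of $Z_n$ is at least $\rho$. Consequently,
$$\mathbb P\big(\mathcal E\text{ and }\nu([n],S^{\ell,j})>0\big)\le2n^{-8}+n^{-5}+ne^{-\varepsilon d/400}\le n^{-4}.$$

There are at most $n^2$ pairs $(\ell,j)$. By (3), $S$ is rigid except with probability $C_2/d+n^{-2}$. Together with App. A.4.1 and A.4.2, this proves part 1. ∎

### A.5 Proof of Theorem 7, part 2

Assume $\sum_t\rho_t\ge1+\varepsilon$. Positive constants $c_1,c_2,c_3$ depend only on $\varepsilon$.

Put $\tau_t:=(1+\varepsilon/2)\rho_t/\sum_s\rho_s$, which is at most $(1-\varepsilon/4)\rho_t$. Split $S_t$ into independent parts $S_t''$ of density $\tau_t$ and $S_t'$ of density at least $\varepsilon\rho_t/4$. Except with probability $n^{-2}$, each $S'_t$ contains a permutation, which we relabel as the diagonal. It suffices to prove surjectivity for the smaller mask formed by the diagonal and $S''$. Its off-diagonal positions are independent.

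**Step 1: adding a channel.** Take $x=0$ in the proof of Lemma 11. The four blocks of the differential become
$$\sum_tA_t\Delta_tB_t,\qquad\sum_tA_t\xi_t,\qquad\sum_t\eta_tB_t,\qquad\sum_t\lambda_t .$$
Call the addition *successful* if $(a_y)_{y\in\mathrm{Out}}$ and $(b_y)_{y\in\mathrm{In}}$ both have rank $k$. A successful addition preserves surjectivity, and a single channel is surjective.

**Step 2: failure is exponentially rare.** Let $R=\mathrm{Out}$. Except with probability $e^{-c_1k}$, we have $|R|\ge(1+\varepsilon/4)k$.

Call a surplus element *short* if the sum of $\tau_s$ over its window is less than $\varepsilon/24$. The expected number of short elements in one channel is at most $\sum_t\tau_t\cdot\varepsilon/24\le\varepsilon/16$. These numbers are independent across channels. Each is bounded by a sum of independent Bernoulli variables of total mean at most $3/2$. By Bernstein's inequality, there are at most $\varepsilon k/8$ short elements, except with probability $e^{-c_1k}$.

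Now treat the empty channels one at a time. By (4), at least $\varepsilon k/8$ surplus elements remain that are neither short nor already routed. Each empty channel inspects only its own row of the masks. So it fails to receive an element with probability at most $e^{-\varepsilon^2k/192}$. If all receive one, Lemma 13 gives rank $k$.

The argument for $\mathrm{In}$ is symmetric. An addition therefore fails with probability at most $C_3ke^{-c_2k}$.

**Step 3: the first channels.** An addition also succeeds whenever neither set has an empty channel. This has probability at least $4^{-k}$. Success is an increasing event in the mask. By Harris's inequality, all additions within any fixed ordered block of channels succeed with probability at least
$$\prod_{k\ge1}\max\{4^{-k},\,1-C_3ke^{-c_2k}\}=:c_3>0 .$$

Take $\lfloor\sqrt n\rfloor$ disjoint blocks of $\lfloor\sqrt n\rfloor$ channels each. They are independent, so one of them succeeds except with probability $(1-c_3)^{\lfloor\sqrt n\rfloor}$. For each block, fix an order of all channels that starts with it. By Step 2 and a union bound, all later additions in all these orders succeed, except with probability $n^{-2}$. This proves surjectivity at one point, and hence at almost every point.

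**Step 4: non-identifiability.** Except with probability $n^{-2}$, every layer satisfies $|S_t|-n\ge(1-\varepsilon/3)\rho_tn^2$. Then $|S|-n^2>(L-1)n$.

Near almost every $\theta$, the networks in $\Theta_S$ with the same product form a manifold of dimension $|S|-n^2$, and none of their layers is monomial. By (1), each equivalence class meets this manifold in a set of dimension at most $(L-1)n$. So the manifold contains a continuum of classes. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 8.* The deletions preserve the product and do not increase the number of weights. All remaining widths are at least $n$, because $\Phi(\theta)$ is invertible.

If one width exceeds $n$, the bound of Sec. 2.3 shows that the competitor's product map has generic rank less than $|S|-(L-1)n$. By Step 1 of the proof of Thm. 6, this number is the generic rank for $S$. Lemma 3 excludes each such architecture for almost every $\theta$, and there are countably many of them.

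So all widths equal $n$, and Thm. 6 gives equivalence. Equivalence preserves the number of non-monomial layers, which is $L$. Hence (1) applies. ∎

*Proof of Corollary 9.* Put $\Gamma_t:=\operatorname{diag}\varphi'(z_t)$. The Jacobian is the product of the network
$$\tilde\theta:=(\Gamma_1W_1,\dots,\Gamma_{L-1}W_{L-1},W_L).$$
For fixed $\theta$, the map $u\mapsto z$ shifts each $u_t$ by a function of the earlier biases. It is therefore a bijection that preserves Lebesgue measure, and we may use $(\theta,z)$ as parameters.

For almost every $z$, the map $\theta\mapsto\tilde\theta$ is an invertible linear map of $\Theta_S$. By Thm. 6 and Fubini's theorem, $\tilde\theta$ is identifiable and has support exactly $S$ for almost every $(\theta,u)$. ∎
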